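# Proportional hazards model with partly interval censoring: a sharp $n^{3/4}$ threshold for likelihood inference up to the boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the proportional hazards model when $m$ subjects are monitored continuously and $n$ subjects are examined only at visits. The full likelihood is maximized under nonnegativity constraints on the baseline hazard, many of which are active. We show that if $m/n^{3/4}\to\infty$, the estimates of regression coefficients and of predicted survival probabilities are asymptotically normal and efficient. Likelihood ratio intervals then have exact asymptotic coverage, and Wald intervals obtained by deleting the active constraints from the Hessian have at least nominal coverage. Given boundedness and a nonsingular information matrix, these statements hold uniformly over all continuous baseline cumulative hazards and all visit schedules with a bounded average number of visits. The hazard may vanish on any set, and visits may be arbitrarily close together. The exponent $3/4$ is sharp. If $m=O(n^{3/4})$, asymptotic normality can fail. If $m=o(n^{3/4})$, the regression estimate need not be root-$n$ consistent, and the coverage of both intervals can tend to zero.

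## 1 Introduction

Full likelihood methods for the proportional hazards (PH) model with interval censored data go back to Finkelstein (1986) and build on the estimator of Turnbull (1976); see Huang and Wellner (1997) for a review. This paper concerns partly interval censored data, in which $m$ subjects are monitored continuously and $n$ subjects are examined only at visits. We determine how large $m$ must be for ordinary likelihood inference to be valid whatever the baseline hazard and the visit times.

The question comes from Ma, Couturier, Heritier and Marschner (2019). They stress two features of the problem: (i) the baseline hazard is nonnegative, and constraints are often active at the maximum; and (ii) prediction requires a distribution theory for the baseline as well as for the regression coefficients. They propose normal inference, with variances computed after removing the active constraints from the Hessian. Their derivation fixes the number of basis functions and treats the active set as given. On or near the boundary, however, that set is random. In regular parametric models the limit is then the projection of a normal vector onto a cone (Self and Liang 1987; Geyer 1994), so normality needs a further explanation.

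Existing semiparametric results do not supply one. Huang (1999) and Kim (2003) prove asymptotic normality for partly interval censored data at a fixed distribution, with a proportion of exact observations that has a positive limit. Li and Li (2025) construct efficient one-step estimators from right censored and current status samples, also of proportional sizes. Without exact observations, the theory of Huang (1996) and Zeng, Mao and Lin (2016) assumes a positive hazard and a smooth distribution of visits, with successive visits separated. Wu and Halabi (2026) obtain a likelihood ratio limit for a spline sieve with a smooth baseline.

We show that exact observations restore normality on the boundary, and that the number needed is governed by $n^{3/4}$. When $m/n^{2/3}\to\infty$, the maximum likelihood estimate of the regression vector equals its efficient linear approximation up to $O_p(n/m^2)$. No smoothness, positivity or separation is assumed. A design with two visits per subject produces a bias of exactly this order, and comparing $n/m^2$ with $n^{-1/2}$ gives the threshold. To our knowledge the uniform result is new even when $m$ is proportional to $n$.

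Testing the score equations in a least favourable direction is the standard route to efficiency (van der Laan 1995; Huang 1996; Murphy and van der Vaart 2000). Here that direction need not be smooth, and we control it using only its supremum norm. The bound on this norm uses a truncation device familiar from Stampacchia's maximum principle. The accumulation of small biases in the counterexample is in the spirit of Neyman and Scott (1948).

Section 2 formulates the likelihood, and Section 3 describes the estimator and the two confidence intervals. The asymptotic results are stated in Section 4, and Section 5 concludes. Proofs are in the Appendices.

## 2 Maximum likelihood formulation

The event times $T_i$ are independent, with

$$P(T_i>t)=\exp\{-e^{x_i^T\beta_0}\Lambda_0(t)\},\qquad 0\le t\le\tau, \tag{1}$$

where $x_i\in\mathbb R^p$ and $\Lambda_0$ is the baseline cumulative hazard. We identify a cumulative hazard with its measure. Covariates, censoring times and visit times are treated as fixed. Random designs that are independent of the event times given the covariates are covered by conditioning.

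The *monitored* subjects $i=1,\dots,m$ are followed until times $\tau_i\le\tau$. Put

$$N_i(t)=1\{T_i\le\min(t,\tau_i)\},\quad Y_i(t)=1\{t\le\min(T_i,\tau_i)\},\quad N=\sum_iN_i,\quad S(t;\beta)=\sum_iY_i(t)e^{x_i^T\beta}.$$

Sums over $i$ refer to these subjects.

Each of the $n$ *inspected* subjects has visits $0<V_1<V_2<\dots\le\tau$, which define the *cells* $(0,V_1],(V_1,V_2],\dots$. Let $\mathcal J$ be the collection of all cells, counted with multiplicity. If $J$ belongs to a subject with event time $T$, write $x_J$ for that subject's covariates, $\delta_J=1\{T\in J\}$ and $y_J=1\{T>\sup J\}$. This covers left, right and interval censoring.

Let $t_1<t_2<\cdots$ be the distinct values among the exact event times and the right endpoints of the cells with $\delta_J=1$. As usual in nonparametric maximum likelihood, we take

$$\Lambda(t)=\sum_j\theta_j1\{t_j\le t\},\qquad\theta_j\ge0. \tag{2}$$

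With $z_J=\Lambda(J)$, the log-likelihood is

$$
\begin{aligned}
l(\beta,\Lambda)={}&\sum_i\int(\log\Lambda\{t\}+x_i^T\beta)\,dN_i(t)-\int S(t;\beta)\,d\Lambda(t)\\
&+\sum_J\Big[\delta_J\log\{1-\exp(-e^{x_J^T\beta}z_J)\}-y_Je^{x_J^T\beta}z_J\Big].
\end{aligned}\tag{3}
$$

A maximizer is denoted by $(\hat\beta,\hat\Lambda)$. No penalty is used, since no smoothness is assumed.

## 3 Estimation of $\beta$ and $\theta$

Let $q(\mu)=\mu/(e^\mu-1)$, with $q(0)=1$. This function is positive and decreasing, and its first two derivatives are bounded on $[0,\infty)$. With the convention $0/0=0$,

$$\frac{\partial l}{\partial\theta_j}=\frac{N\{t_j\}}{\theta_j}-S(t_j;\beta)+\sum_{J\ni t_j}\kappa_J,\qquad \kappa_J=\frac{\delta_Jq(e^{x_J^T\beta}z_J)}{z_J}-y_Je^{x_J^T\beta}. \tag{4}$$

The Karush–Kuhn–Tucker (KKT) conditions require that $\partial_\beta l=0$, that (4) be nonpositive, and that (4) vanish when $\theta_j>0$.

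A finite likelihood forces $\theta_1>0$. We call $(\beta,\log\Lambda(t_1),\log\Lambda(t_2),\dots)$ the *logarithmic coordinates*. In these coordinates the constraints are linear and each subject's log-likelihood is concave. For monitored subjects this follows from the concavity of $\log(e^a-e^{a'})$ and $-e^a$. For inspected subjects it follows because the probability of an interval under a log-concave density, here the extreme value density, is log-concave in the endpoints (Pratt 1981). Every KKT point is therefore a global maximizer. For fixed $\beta$, $l$ is also concave in $\theta$.

We consider targets $\psi=u^T\beta+v\Lambda(t_0)$ of two kinds: $\psi=u^T\beta$ with $u\ne0$, and $\psi=\Lambda(t_0)$. Centring the covariates at $x$ turns the second into the cumulative hazard at $x$, so it covers predicted survival probabilities.

Let $\hat G$ be the negative Hessian of $l$ in $(\beta,\theta)$ at the maximizer, and let $\nabla\psi$ be the gradient of $\psi$. Define

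$$\hat\sigma^2=\sup_w\{2w^T\nabla\psi-w^T\hat Gw\}, \tag{5}$$

where $w$ ranges over vectors that vanish in the coordinates with $\hat\theta_j=0$. If $U$ selects the other coordinates and $U^T\hat GU$ is invertible, then $\hat\sigma^2=\nabla\psi^TU(U^T\hat GU)^{-1}U^T\nabla\psi$. This is the variance formula of Ma et al. (2019) with zero penalty.

The *Wald interval* is $\hat\psi\pm z\hat\sigma$, where $z$ is a normal quantile. With $P(y)=\sup\{l:\psi=y\}$, the *likelihood ratio interval* is $\{y:2[P(\hat\psi)-P(y)]\le z^2\}$.

## 4 Asymptotic properties

### 4.1 Basic formulation

Write $e_i=e^{x_i^T\beta_0}$, $s_i(t)=e_iEY_i(t)$ and $M_i=N_i-\int Y_ie_i\,d\Lambda_0$. For each cell put

$$
\begin{gathered}
e_J=e^{x_J^T\beta_0},\quad\lambda_J=\Lambda_0(J),\quad\mu_J=e_J\lambda_J,\quad\pi_J=E\delta_J,\\
\varepsilon_J=\delta_Jq(\mu_J)-y_J\mu_J,\quad\tilde\omega_J=e_J\{y_J-\delta_Jq'(\mu_J)\},\quad\omega_J=E\tilde\omega_J .
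\end{gathered}
$$

Within a subject the $\varepsilon_J$ are martingale differences. Since $\pi_J=(e^{\mu_J}-1)Ey_J$, direct calculation gives

$$\operatorname{var}\varepsilon_J=\omega_J\lambda_J=\pi_JQ(\mu_J),\qquad Q(\mu)=q(\mu)-\mu q'(\mu)=\frac{\mu^2e^\mu}{(e^\mu-1)^2}. \tag{6}$$

For $b\in\mathbb R^p$ and $r\in L_2(\Lambda_0)$, let $r_J$ satisfy $\lambda_Jr_J=\int_Jr\,d\Lambda_0$. Put $\phi_i(t)=b^Tx_i+r(t)$ and $\phi_J=b^Tx_J+r_J$. The score along the path $(\beta_0+\epsilon b,(1+\epsilon r)d\Lambda_0)$ and its variance are

$$\dot l(b,r)=\sum_i\int\phi_i\,dM_i+\sum_J\phi_J\varepsilon_J,\qquad\|(b,r)\|^2=\sum_i\int s_i\phi_i^2\,d\Lambda_0+\sum_J\omega_J\lambda_J\phi_J^2. \tag{7}$$

Let $\langle\cdot,\cdot\rangle$ be the associated inner product. The efficient information matrix $I$ is defined by $b^TIb=\min_r\|(b,r)\|^2$.

The dimension $p$ and a constant $C_0$ are fixed. Everything else, including $\beta_0$, $\Lambda_0$, the design and the target, may change with $n$. Our limits hold along every such sequence, and hence uniformly over the following class.

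- **A1.** All covariate vectors and $\beta_0$ have norm at most $C_0$. The function $\Lambda_0$ is continuous, with $\Lambda_0(0)=0$ and $\Lambda_0(\tau)\le C_0$. If the target is $\Lambda(t_0)$, then $\Lambda_0(t_0)\ge1/C_0$.
- **A2.** $m\le C_0n$ and $|\mathcal J|\le C_0n$, and at least $m/C_0$ monitored subjects have $\tau_i=\tau$.
- **A3.** The smallest eigenvalue of $I$ is at least $n/C_0$.

We write $a\lesssim b$ if $a\le Cb$ for large $n$, and $a\asymp b$ if also $b\lesssim a$. The positive constants $c$ and $C$ do not depend on $n$. Under A1 and A2, $\omega_J\asymp1$, $\pi_J\asymp\lambda_J$ and $\sum_is_i\asymp m$.

Assumption A3 excludes confounding of the covariates with time. For a sufficient condition, order the inspected subjects with $\Lambda_0(V_1)\ge c$ by $V_1$, and form disjoint pairs of neighbours. Suppose that $\sum_{\rm pairs}(x-x')(x-x')^T$ has smallest eigenvalue at least $cn$. On $\{t:\Lambda_0(t)\ge c\}$, the average of $r$ over $(0,t]$ has total variation at most $C\|r\|_{L_2(\Lambda_0)}$. Hence

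$$n|b|^2\lesssim\|(b,r)\|^2+\|r\|^2_{L_2(\Lambda_0)}\lesssim\|(b,r)\|^2+|b|^2,$$

which gives A3. For independent sampling from a fixed distribution, this condition holds with probability tending to one, for some $c$, if $E[\operatorname{var}(x\mid V_1)1\{\Lambda_0(V_1)>0\}]$ is positive definite.

Under A1–A3 the norm in (7) is equivalent to the usual norm of $\mathbb R^p\times L_2(\Lambda_0)$. Each target therefore has a unique *least favourable direction* $(b,r)$, characterized by

$$\langle(b,r),(b',r')\rangle=u^Tb'+v\int_0^{t_0}r'\,d\Lambda_0\quad\text{for all }(b',r'). \tag{8}$$

The information bound for $\psi$ is $\sigma^2=\|(b,r)\|^2$. It equals $u^TI^{-1}u$ when $v=0$. We denote the true value of $\psi$ by $\psi_0$.

### 4.2 Asymptotic normality when $m/n^{3/4}\to\infty$

**Theorem 1.** *Assume A1–A3 and $m/n^{2/3}\to\infty$. With probability tending to one a maximizer exists, and every maximizer satisfies*

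$$\hat\psi-\psi_0=\dot l(b,r)+O_p\big(\sigma n^{3/2}/m^2\big). \tag{9}$$

*In particular, $|\hat\beta-\beta_0|=O_p(n^{-1/2}+n/m^2)$. If moreover $m/n^{3/4}\to\infty$, then:*

1. *$(\hat\psi-\psi_0)/\sigma$ converges in distribution to $N(0,1)$.*
2. *$2[P(\hat\psi)-P(\psi_0)]$ converges in distribution to $\chi_1^2$, and the likelihood ratio interval has endpoints $\hat\psi\pm z\sigma\{1+o_p(1)\}$.*
3. *$\hat\sigma\ge\{1-o_p(1)\}\sigma$, so the asymptotic coverage of the Wald interval is at least nominal.*

*Proof:* See Appendices A–C. ∎

The directions in (7) add no hazard where $\Lambda_0$ is flat. Thus $\sigma^2$ is also the bound that would apply if the zero set of the hazard were known. The estimator attains it without that knowledge, and uniformly as the hazard approaches zero. The theorem includes latency periods, plateaus, tied visit times and arbitrarily short censoring intervals. It does not require the active set to be identified correctly.

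### 4.3 Failure of normality when $m=O(n^{3/4})$

**Theorem 2.** *Let $m\to\infty$, and let $\bar m\ge m$ be integers with $\bar m/n^{2/3}\to\infty$ and $\bar m=O(n^{3/4})$. There is a sequence of models satisfying A1–A3 with an absolute constant $C_0$, one binary covariate, $\beta_0=0$, a bounded hazard and at most two visits per subject, such that with probability tending to one*

$$\hat\beta\ge G_n+c\,n/\bar m^2 .$$

*Here $\sqrt n\,G_n$ has a centred nondegenerate normal limit. Consequently:*

1. *$\liminf P(\hat\beta>\beta_0)>1/2$, so no rescaling of $\hat\beta-\beta_0$ converges to $N(0,1)$.*
2. *If $\bar m=o(n^{3/4})$, then $\sqrt n(\hat\beta-\beta_0)\to\infty$ in probability, and the coverage probabilities of the Wald and likelihood ratio intervals tend to zero.*

*Proof:* See Appendix D. ∎

For any $m\to\infty$ with $m=O(n^{3/4})$ one can take $\bar m=\max(m,\lceil n^{0.7}\rceil)$. Passing to subsequences gives the following characterization for $p=1$, large $C_0$ and $m\to\infty$: **the estimator is asymptotically normal uniformly over A1–A3 if and only if $m/n^{3/4}\to\infty$.** Taking $\bar m=m$ shows that the order of the remainder in (9) is attained whenever $m/n^{2/3}\to\infty$ and $m=O(n^{3/4})$.

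The mechanism is as follows. The inspected subjects can form about $n/m$ groups, each examining its own short stretch of time, on part of which the hazard vanishes. The nonnegativity constraint biases the estimated mass of each stretch upwards by about $1/m$. These biases have the same sign and add to $n/m^2$.

## 5 Conclusion

The normal approximation proposed by Ma et al. (2019) can be justified for the nonparametric maximum likelihood estimator up to the boundary of the parameter space. The justification comes from the exactly observed subjects, and it holds uniformly precisely when their number is of larger order than $n^{3/4}$. It covers regression coefficients and predictions, and includes every study with a fixed positive proportion of monitored subjects that satisfies A1–A3.

The results concern the unpenalized estimator and make no claim about a fixed spline basis. For the Hessian variance we prove only the inequality needed for coverage, and not the reverse one. The likelihood ratio interval is exactly calibrated, and its length gives a consistent estimate of $\sigma$. Finally, the threshold is a worst-case property of maximum likelihood. Special designs or other estimators may need fewer exact observations.

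# Appendices

Throughout, $d=n/m$.

## A A bound on least favourable directions

**Lemma 1.** *For $b\in\mathbb R^p$ and $v\in\mathbb R$ put $B=(n|b|+|v|)/m$. There are a function $r$ and numbers $r_J$, all bounded in absolute value by $CB$, such that $\lambda_Jr_J=\int_Jr\,d\Lambda_0$ and*

$$\sum_is_i(t)\phi_i(t)+\sum_{J\ni t}\omega_J\phi_J=v1\{t\le t_0\}\quad\text{for every }t\in(0,\tau]. \tag{10}$$

*Proof.* With $s=\sum_is_i$, equation (10) reads $s(t)r(t)+\sum_{J\ni t}\omega_Jr_J=f(t)$. Here $f$ is left-continuous, and

$$\|f\|:=|f(\tau)|+\mathrm{TV}(f)\lesssim n|b|+|v|.$$

Suppose first that $\Lambda_0$ is strictly increasing. The Riesz theorem gives a solution in $L_2(\Lambda_0)$. Solving the equation for $r(t)$ then gives a left-continuous version that satisfies it everywhere.

Let $R(t)=\int_0^tr\,d\Lambda_0$. Fix $H=[t-\epsilon,t]$, and let $\Pi$ be the nearest-point map onto the interval $R(H)$. The function $\Gamma=\Pi\circ R-\Pi(0)$ satisfies

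$$d\Gamma=r1\{R\in R(H)\}\,d\Lambda_0,\qquad \sup|\Gamma|\le\int_H|r|\,d\Lambda_0.$$

Since $\Pi$ is nondecreasing, $r_J\Gamma(J)\ge0$ for every cell. Integrating the equation against $d\Gamma$, and then integrating by parts, gives

$$\int_Hsr^2\,d\Lambda_0\le\int f\,d\Gamma\le\|f\|\int_H|r|\,d\Lambda_0 .$$

Divide by $\Lambda_0(H)$ and let $\epsilon\to0$. We obtain $s(t)|r(t)|\le\|f\|$, which bounds $r$ and its averages $r_J$.

In general, apply this to $\Lambda_0(t)+\epsilon t$, keeping $s$, $\omega_J$ and $f$ unchanged. Along a sequence $\epsilon\to0$ the finitely many $r_J$ converge. The equation shows that $r$ then converges uniformly, and the limit has the required properties. ∎

For this $r$, define $u$ by $u^Tb'=\langle(b,r),(b',0)\rangle$. Then (8) holds, and $u=Ib$ if $v=0$. By uniqueness, Lemma 1 supplies a version of the least favourable direction of any target. For that direction,

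$$|b|\lesssim\sigma/\sqrt n,\qquad|v|\lesssim\sigma\sqrt n,\qquad B\lesssim\sigma\sqrt n/m. \tag{11}$$

The first bound follows from A3, and the second from (8) with $(b',r')=(0,1)$. Also, $m\int r'^2d\Lambda_0\lesssim\|(b',r')\|^2$ for all directions, so $\sigma^2\lesssim1/m$ when $\psi=\Lambda(t_0)$.

## B A uniform expansion of the score equations

Fix $K$. Constants in this appendix may depend on it. Write $h=\beta-\beta_0$. Call $(\beta,\gamma,\Lambda)$ *admissible* if $|h|\le Km^{-1/2}$, $|\gamma|\le K\sqrt n$, and $\Lambda$ maximizes $l(\beta,\Lambda)+\gamma\Lambda(t_0)$ over (2).

**Proposition 1.** *Assume A1, A2 and $m/n^{2/3}\to\infty$. Let $b,v,r,u,B$ be nonrandom and as in Appendix A. Uniformly over admissible triples,*

$$u^Th+v(\Lambda-\Lambda_0)(t_0)=\dot l(b,r)-b^T\partial_\beta l(\beta,\Lambda)+\gamma\int_0^{t_0}r\,d\Lambda_0+O_p(Bd). \tag{12}$$

By scaling, we take $B=1$ in the proof.

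### B.1 A reference estimator and an energy

Write $S(t)=S(t;\beta_0)$ and $\tilde\Lambda=\int dN/S$. We work on the event $S(\tau)\ge ES(\tau)/2$, whose probability tends to one. On it, $S\asymp m$. The martingale isometry gives, for bounded predictable $F$,

$$E\Big(\int F\,d(\tilde\Lambda-\Lambda_0)\Big)^2\lesssim m^{-1}E\int F^2\,d\Lambda_0, \tag{13}$$

where the left expectation is restricted to that event. Put $\tilde z_J=\tilde\Lambda(J)$ and $\rho_J=\int_Jr\,d(\tilde\Lambda-\Lambda_0)$. Both vanish almost surely if $\lambda_J=0$. By (13),

$$\sum_J(\tilde z_J-\lambda_J)^2/\lambda_J=O_p(d),\qquad\sum_J\rho_J^2/\lambda_J=O_p(d). \tag{14}$$

Let $\mathcal G$ consist of the cells with $|\tilde z_J-\lambda_J|<\lambda_J/2$, and let $\mathcal B$ consist of the others. A cell in $\mathcal G$ contains an exact event, so it has $\lambda_J\gtrsim1/m$. On $\mathcal B$ we have $\lambda_J+\tilde z_J\lesssim(\tilde z_J-\lambda_J)^2/\lambda_J$. The two samples are independent and $\pi_J\lesssim\lambda_J$, so

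$$\sum_{\mathcal B}(\lambda_J+\tilde z_J+\delta_J)=O_p(d). \tag{15}$$

Let $\Lambda$ be any finite measure that charges every exact event time, with Lebesgue decomposition $d\Lambda=\xi\,d\tilde\Lambda+d\Lambda^\perp$. Define its energy $\mathcal E=\mathcal E_1+\mathcal E_2$ by

$$\mathcal E_1=\int\frac{(\xi-1)^2}{\xi}\,dN+\int S\,d\Lambda^\perp,\qquad\mathcal E_2=\sum_J(\sqrt{z_J}-\sqrt{\lambda_J})^2 .$$

For $L\ge1$ let $\mathcal A_L=\{\Lambda:\mathcal E\le Ld\}$. This set depends only on the monitored sample. Below, $L$ is fixed as $n\to\infty$, and implied constants, including those in $O_p$, do not depend on $L$.

Put $a=\min(\xi-1,1)$. On $\mathcal A_L$,

$$d\Lambda-d\tilde\Lambda=a\,d\tilde\Lambda+d\nu,\qquad\nu\ge0,\qquad\int a^2dN\le2Ld,\qquad\nu(0,\tau]\lesssim Ld/m. \tag{16}$$

Hence, for any function $F$,

$$\Big|\int F\,d(\Lambda-\tilde\Lambda)\Big|\lesssim\frac1m\Big(Ld\int F^2dN\Big)^{1/2}+\frac{Ld}m\sup|F|. \tag{17}$$

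With $D_J=z_J-\lambda_J$, it follows that

$$\|\Lambda-\tilde\Lambda\|_{\rm TV}\lesssim\sqrt{Ld/m},\quad\Lambda(\tau)\lesssim1,\quad\sum_JD_J^2\lesssim Ld,\quad\sum_J|D_J|\lesssim\sqrt{nLd}. \tag{18}$$

### B.2 Two maximal inequalities

We use three standard results.

- *Bracketing* (van der Vaart and Wellner 1996, Theorem 2.7.5). For any probability measure, the nondecreasing functions with values in $[0,1]$ are covered by $\exp(C/\epsilon)$ brackets of $L_1$-width $\epsilon$.
- *Symmetrization and contraction* (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). The expected supremum of the absolute value of a centred sum of independent terms is at most twice that of the uncentred sum with independent random signs. Applying 1-Lipschitz functions that vanish at zero to the terms of the signed sum multiplies this expectation by at most two.
- *Talagrand's inequality* (Klein and Rio 2005). Let $Z$ be a supremum of absolute values of sums of independent centred terms. If the terms are bounded by $2$ and every sum has variance at most $V$, then $P\{Z>2EZ+C(\sqrt{Vy}+y)\}\le e^{-y}$ for $y>0$.

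Let $E_*$ denote expectation given the monitored sample.

**Lemma 2.** *(a) Given the monitored sample, let $\zeta_J$ be a centred function of the event time of the subject owning $J$, with $|\zeta_J|\le1$. Then*

$$E_*\sup_{\mathcal A_L}\Big|\sum_J\zeta_J(z_J-\tilde z_J)\Big|\lesssim\sqrt L\,d.$$

*Also, $E_*(\sum_J\zeta_Jc_J)^2\lesssim\sum_Jc_J^2/\lambda_J$ for numbers $c_J$ determined by the monitored sample.*

*(b) For $J\in\mathcal G$ let $f_J$ be a function determined by the monitored sample that is 1-Lipschitz, bounded by $1$, and has $f_J(1)=0$. Then*

$$E_*\sup_{\mathcal A_L}\Big|\sum_{\mathcal G}(\delta_J-\pi_J)f_J(z_J/\lambda_J)\Big|\lesssim L^{2/3}d .$$

*Proof.* (a) The sum equals $\int F\,d(\Lambda-\tilde\Lambda)$, where $F(t)=\sum_{J\ni t}\zeta_J$. Each $F(t)$ is a sum of at most $n$ independent terms, and at most $2|\mathcal J|+1$ different sums occur. So $E_*\int F^2dN\le mn$, and $E_*\sup|F|\lesssim\sqrt{n\log n}=o(m)$ by Hoeffding's inequality. Now apply (17). The second claim follows from independence across subjects and the bound $(\sum|c_J|)^2\le\Lambda_0(\tau)\sum c_J^2/\lambda_J$ within each subject.

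(b) At most one $\delta_J$ per subject is nonzero, and $|f_J(w)|\lesssim|\sqrt w-1|$. Each subject's contribution is therefore bounded by $2$, and each sum has variance at most $C\mathcal E_2\le CLd$.

Bracket the distribution functions of the measures $\nu$ in (16), using the uniform distribution on the cell endpoints. For $\eta=L^{2/3}d$, this divides $\mathcal A_L$ into at most $\exp(CLd^2/\eta)=\exp(CL^{1/3}d)$ classes with the following property. Each class has numbers $\eta_J$ with $\sum\eta_J\le\eta$ such that $|\nu(J)-\nu'(J)|\le\eta_J$ for any two of its members.

Fix a class and a member $\Lambda'$, with components $(a',\nu')$. Replacing $\nu$ by $\nu'$ changes the sum by at most $\sum_{\mathcal G}(\delta_J+\pi_J)\eta_J/\lambda_J$, whose mean is $O(\eta)$. The sum at $\Lambda'$ has mean absolute value $O(\sqrt{Ld})$. By symmetrization and contraction, the remaining increment has expected supremum at most

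$$C\,E_*\sup_a\Big|\int W(a-a')\,d\tilde\Lambda\Big|,\qquad W(t)=\sum_{J\in\mathcal G,\,J\ni t}\varsigma_J\delta_J/\lambda_J,$$

where $\varsigma_J$ is the random sign of the subject owning $J$. We have

$$E_*\int W^2dN=\sum_{\mathcal G}\pi_JN(J)/\lambda_J^2\lesssim mn.$$

By (16) and the Cauchy–Schwarz inequality, the increment contributes $O(\sqrt L\,d)$.

The expected supremum over each class is thus $O(L^{2/3}d)$. By Talagrand's inequality and a union bound, maximizing over the classes adds $O(\sqrt{Ld\cdot L^{1/3}d}+L^{1/3}d)=O(L^{2/3}d)$. ∎

### B.3 The energy of a maximizer

For $J\in\mathcal G$ put $w_J=z_J/\lambda_J$ and define

$$k_J(w)=q(\mu_Jw)/w,\qquad g_J(w)=k_J(\max(w,1/4)),\qquad\chi_J=k_J-g_J\ge0 .$$

We have $k_J'(w)=-Q(\mu_Jw)/w^2$. Hence $g_J(w)$ and $wg_J(w)$ are uniformly bounded and Lipschitz, and

$$\{g_J(1)-g_J(w)\}(w-1)\asymp(\sqrt w-1)^2,\qquad|g_J(w)-g_J(1)|\lesssim|\sqrt w-1|. \tag{19}$$

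Define

$$\mathcal X=\sum_{\mathcal G}\delta_J\chi_J(w_J)+\sum_{\mathcal B}\delta_J\tilde z_J/z_J,\qquad\Delta_J=r_Jz_J-\int_Jr\,d\tilde\Lambda=r_JD_J-\rho_J .$$

The quantity $\mathcal X$ controls cells that contain an event but receive very little mass.

**Lemma 3.** *Uniformly over admissible triples, $\mathcal E$, $\mathcal X$ and $\sum_J\kappa_J\Delta_J$ are $O_p(d)$.*

*Proof. Step 1: the cells in $\mathcal G$.* Consider any $\Lambda\in\mathcal A_L$ with finite likelihood and any $|h|\le Km^{-1/2}$. Since $q$ is Lipschitz, replacing $\beta$ by $\beta_0$ changes $\kappa_J$ by $O(|h|)$. Using $\mu_JEy_J=\pi_Jg_J(1)$, we obtain for $J\in\mathcal G$

$$\kappa_J=\frac{\pi_J\{g_J(w_J)-g_J(1)\}+(\delta_J-\pi_J)g_J(w_J)+\delta_J\chi_J(w_J)}{\lambda_J}-e_J(y_J-Ey_J)+O(|h|).$$

We claim that, uniformly,

$$\sum_{\mathcal G}\kappa_J\Delta_J=\sum_{\mathcal G}r_J\pi_J\{g_J(w_J)-g_J(1)\}(w_J-1)+\sum_{\mathcal G}\delta_J\chi_J(w_J)\frac{\Delta_J}{\lambda_J}+O_p(L^{2/3}d). \tag{20}$$

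Four terms have been absorbed into the remainder.

1. By (14) and (19), $\sum\pi_J|g_J(w_J)-g_J(1)|\,|\rho_J|/\lambda_J\lesssim(\mathcal E_2\sum\rho_J^2/\lambda_J)^{1/2}=O_p(\sqrt L\,d)$.
2. The term $\sum(\delta_J-\pi_J)F_J(w_J)$ has $F_J(w)=g_J(w)\{r_J(w-1)-\rho_J/\lambda_J\}$. Since $|\rho_J|\lesssim\lambda_J$ on $\mathcal G$, Lemma 2(b) applies to a constant multiple of $F_J-F_J(1)$. The sum $\sum(\delta_J-\pi_J)F_J(1)$ has conditional variance $O_p(d)$ by (14).
3. The term $\sum e_J(y_J-Ey_J)\Delta_J$ is $O_p(\sqrt L\,d)$. To see this, write $\Delta_J=r_J(z_J-\tilde z_J)+\{r_J(\tilde z_J-\lambda_J)-\rho_J\}$ and apply both parts of Lemma 2(a).
4. By (14) and (18), $|h|\sum|\Delta_J|=O_p(\sqrt L\,d)$.

This calculation uses only the boundedness of $r$ and $r_J$ and the relation between them. So it also applies to $r\equiv1$, $r_J=1$, for which $\Delta_J=z_J-\tilde z_J$.

*Step 2: a directional derivative.* Let $\mathcal D(\Lambda)$ be the derivative of $l(\beta,\Lambda)+\gamma\Lambda(t_0)$ in the direction $\Lambda-\tilde\Lambda$. Put $\Xi(t)=S(t)-S(t;\beta)+\gamma1\{t\le t_0\}$, which is $O(\sqrt n)$. By (4),

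$$\mathcal D(\Lambda)=-\mathcal E_1+\int\Xi\,d(\Lambda-\tilde\Lambda)+\sum_J\kappa_J(z_J-\tilde z_J).$$

The integral is $O(\sqrt L\,d)$ by (18). For $\mathcal G$ we use (19) and (20) with $r\equiv1$, noting that $\chi_J(w_J)>0$ implies $(z_J-\tilde z_J)/\lambda_J\le-1/4$. For $\mathcal B$ we use

$$\kappa_J(z_J-\tilde z_J)\le\delta_J+C\tilde z_J-c\,\delta_J\tilde z_J/z_J-c\,y_Jz_J .$$

By Lemma 2(a) and (15), replacing $y_J$ by $Ey_J\ge c$ changes the sum over $\mathcal B$ by $O_p(\sqrt L\,d)$. Also, $(\sqrt{z_J}-\sqrt{\lambda_J})^2\le z_J+\lambda_J$. Combining these bounds with (15) gives, uniformly on $\mathcal A_L$,

$$\mathcal D(\Lambda)\le-c\,\mathcal E-c\,\mathcal X+O_p(L^{2/3}d). \tag{21}$$

*Step 3: localization.* Now let the triple be admissible. By concavity in $\theta$, $\mathcal D\ge0$ at every point $\tilde\Lambda+s(\Lambda-\tilde\Lambda)$ with $0<s\le1$. The energy is continuous on this segment, and $\mathcal E(\tilde\Lambda)=O_p(d)$ by (14). If $\mathcal E(\tilde\Lambda)<Ld<\mathcal E(\Lambda)$, some point of the segment has energy exactly $Ld$. For large $L$ this contradicts (21), outside an event of arbitrarily small probability. Hence $\mathcal E=O_p(d)$. Applying (21) at $\Lambda$ then gives $\mathcal X=O_p(d)$.

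Finally, (19) and (20) bound $|\sum_{\mathcal G}\kappa_J\Delta_J|$ by $C(\mathcal E+\mathcal X)+O_p(d)$. On $\mathcal B$,

$$|\kappa_J\Delta_J|\lesssim\delta_J+\delta_J\tilde z_J/z_J+z_J+\tilde z_J.$$

These terms sum to $O_p(d)$, by (15) and the bound $\sum_{\mathcal B}z_J\le2\mathcal E_2+2\sum_{\mathcal B}\lambda_J$. ∎

### B.4 Proof of Proposition 1

By Lemma 3 we may work in $\mathcal A_L$ for a fixed $L$. Put $A(t)=\sum_{J\ni t}\kappa_J$. The KKT conditions give $A+\Xi=S(1-1/\xi)$ at exact event times, and $A+\Xi=S$ at the other atoms of $\Lambda$. Thus

$$\int|A+\Xi|\,d|\Lambda-\tilde\Lambda|=\mathcal E_1,\qquad\text{so}\qquad\int|A|\,d|\Lambda-\tilde\Lambda|=O_p(d).$$

With Lemma 3, this gives

$$\sum_Jr_J\kappa_Jz_J=\sum_J\kappa_J\Delta_J+\int rA\,d\tilde\Lambda=\int rA\,d\Lambda+O_p(d).$$

The KKT conditions also say that $A\,d\Lambda=\{S(t;\beta)-\gamma1\{t\le t_0\}\}\,d\Lambda-dN$. Moreover, $\gamma\int_0^{t_0}r\,d(\Lambda-\Lambda_0)=O_p(d)$ by (13) and (18). Adding $b^T\partial_\beta l$, we obtain

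$$\sum_i\int\phi_i(dN_i-Y_ie^{x_i^T\beta}d\Lambda)+\sum_J\phi_J\kappa_Jz_J=b^T\partial_\beta l-\gamma\int_0^{t_0}r\,d\Lambda_0+O_p(d). \tag{22}$$

It remains to linearize the left side. Let $F=\sum_if_iY_i$, where the $f_i$ are nonrandom and uniformly bounded functions. Then $|F|\lesssim m$, $\operatorname{var}F(t)\lesssim m$ and $E\int(F-EF)^2dN\lesssim m^2$. So (13), (17) and (18) give

$$\int(F-EF)\,d(\Lambda-\Lambda_0)=O_p(d),\qquad\int F\,d\Lambda=\int EF\,d\Lambda_0+O_p(\sqrt n). \tag{23}$$

Expand $e^{x_i^T\beta}=e_i\{1+h^Tx_i+O(|h|^2)\}$. By (23), the first sum in (22) equals

$$\sum_i\int\phi_i\,dM_i-\sum_i\int s_i\phi_i\,\{d(\Lambda-\Lambda_0)+h^Tx_i\,d\Lambda_0\}+O_p(d).$$

For the second sum, Taylor's formula gives

$$\kappa_Jz_J=\varepsilon_J-\tilde\omega_J(D_J+\lambda_Jh^Tx_J)+O(D_J^2+|h|^2).$$

The remainders sum to $O_p(d)$ by (18). By Lemma 2(a) and (14), replacing $\tilde\omega_J$ by $\omega_J$ in the sum also costs $O_p(d)$.

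Now apply (10), which holds at every $t$, including points where $\Lambda_0$ is flat. The left side of (22) becomes $\dot l(b,r)-v(\Lambda-\Lambda_0)(t_0)-u^Th+O_p(d)$. This proves (12). ∎

## C Proof of Theorem 1

**The expansion.** Let $(b,r)$ be the least favourable direction of $\psi$. Fix a real number $a_0$ and put $\alpha=a_0/\sigma$. Maximize $l+\alpha\psi$ over $|h|\le Km^{-1/2}$ and $\theta\ge0$. By (11), $|\alpha v|\lesssim\sqrt n=o(m)$. So a maximizer exists with probability tending to one, and for large $K$ it is admissible with $\gamma=\alpha v$.

Apply Proposition 1 with $v'=0$ and with $b'$ a coordinate vector, for which $B=d$. If $r'$ is the corresponding function, (8) and (12) give

$$b'^T(\partial_\beta l+\alpha u)=-b'^TIh+\dot l(b',r')+\alpha\langle(b,r),(b',r')\rangle+O_p(d^2).$$

Since $\|(b',r')\|^2\lesssim n$, the two middle terms are $O_p(\sqrt n)$, and they do not depend on $K$. Also, $d^2=o(nm^{-1/2})$. By A3, for large $K$ and outside an event of small probability, a maximizer with $|h|=Km^{-1/2}$ would have $h^T(\partial_\beta l+\alpha u)<0$. This is impossible at a maximizer over the ball. Hence every such maximizer is interior, is a KKT point of $l+\alpha\psi$, and has $\partial_\beta l=-\alpha u$.

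Let $\psi_\alpha$ be the value of $\psi$ at this point. Apply (12) to $(b,r)$, and use (11) and the identity $u^Tb+v\int_0^{t_0}r\,d\Lambda_0=\sigma^2$. We obtain

$$\psi_\alpha-\psi_0=\dot l(b,r)+a_0\sigma+O_p(\sigma n^{3/2}/m^2). \tag{24}$$

For $\alpha=0$ the KKT point is a global maximizer of $l$. There is no global maximizer outside the ball, since a segment in logarithmic coordinates would then give one on its boundary. This proves (9).

From now on assume $m/n^{3/4}\to\infty$.

**Part 1.** The score $\dot l(b,r)$ has variance $\sigma^2$. It is a sum of independent centred terms, one per subject, each bounded by $CB$. By (11), $B=o(\sigma)$, so Lindeberg's theorem applies.

**Part 2.** If $\psi=u^T\beta$, the KKT point above globally maximizes the concave function $l+\alpha\psi$. If $\psi=\Lambda(t_0)$, it is also a KKT point of $l+\alpha\psi_\alpha\log\Lambda(t_0)$. This function is concave in logarithmic coordinates, so the point maximizes it globally. In the two cases define, respectively,

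$$R(y)=P(\hat\psi+\sigma y)-P(\hat\psi),\qquad R(y)=P(\hat\psi e^{\sigma y/\psi_0})-P(\hat\psi).$$

Then $R$ is concave and $R(0)=0$. In the second case $\sigma\to0$. By (24), for every fixed $a_0$ the function $R$ has a supergradient $-a_0+o_p(1)$ at a point $a_0+o_p(1)$. Supergradients of a concave function are monotone. Taking $a_0$ on a fine finite grid and integrating therefore gives $R(y)=-y^2/2+o_p(1)$, uniformly on compact sets. Part 2 follows from this, concavity and Part 1.

**Part 3.** Rescale the target so that $\sigma=1$. Then $|b|\lesssim n^{-1/2}$, $|v|\lesssim\sqrt n$ and $B\lesssim\sqrt n/m$. In particular, $B^2\sqrt n$, $B^2d$ and $B\sqrt{nd/m}$ tend to zero. Quantities from Appendix B are now evaluated at $(\hat\beta,\hat\Lambda)$.

In (5), take $w$ to be the direction of the line $(\hat\beta+\epsilon b,(1+\epsilon r)d\hat\Lambda)$. It vanishes on the active coordinates. By (13) and (18),

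$$w^T\nabla\psi=1+v\int_0^{t_0}r\,d(\hat\Lambda-\Lambda_0)=1+o_p(1).$$

It suffices to prove that $w^T\hat Gw=1+o_p(1)$.

Let $\hat r_J=\int_Jr\,d\hat\Lambda/z_J$, with $\hat r_J=r_J$ if $z_J=0$. Put $\hat\mu_J=e^{x_J^T\hat\beta}z_J$, $\hat\varepsilon_J=\kappa_Jz_J$, $b_i=b^Tx_i$ and $b_J=b^Tx_J$. Differentiating (3) twice gives

$$
\begin{aligned}
w^T\hat Gw={}&\int r^2dN+\sum_i\int Y_ie^{x_i^T\hat\beta}b_i(b_i+2r)\,d\hat\Lambda\\
&+\sum_J\delta_JQ(\hat\mu_J)(b_J+\hat r_J)^2-\sum_J\hat\varepsilon_Jb_J(b_J+2\hat r_J).
\end{aligned}\tag{25}
$$

By (23) and Chebyshev's inequality, the first line equals $\sum_i\int s_i\phi_i^2d\Lambda_0+O_p(B^2\sqrt n)$.

We next show that

$$\sum_J\delta_J(\hat r_J-r_J)^2=o_p(1). \tag{26}$$

By (15) and the bound on $\mathcal X$, only $O_p(d)$ cells with $\delta_J=1$ belong to $\mathcal B$ or have $z_J<\lambda_J/8$. They contribute $O_p(B^2d)$. Put $\rho'_J=\rho_J-r_J(\tilde z_J-\lambda_J)$. Then $\sum\rho_J'^2/\lambda_J=O_p(B^2d)$ and

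$$z_J(\hat r_J-r_J)=\rho'_J+\int_J(r-r_J)\,d(\hat\Lambda-\tilde\Lambda). \tag{27}$$

For the remaining cells, (16), (27) and $|\hat r_J-r_J|\lesssim B$ give

$$(\hat r_J-r_J)^2\lesssim\frac{\rho_J'^2}{\lambda_J^2}+\frac{B^2}{\lambda_J}\Big\{\int_Ja^2d\tilde\Lambda+\nu(J)\Big\}.$$

The sum $\sum_{J\in\mathcal G,J\ni t}\delta_J/\lambda_J$ has conditional mean $O(n)$ and independent nonnegative terms of size $O(m)$. By Bernstein's inequality and a union bound, its supremum over $t$ is $O_p(n+m\log n)$. The remaining cells therefore contribute

$$O_p\{B^2d+B^2(n+m\log n)d/m\}=O_p(n^3/m^4+n^2m^{-3}\log n)=o_p(1).$$

This proves (26).

By (18) and Doob's inequality for $\tilde\Lambda-\Lambda_0$, we have $\max_J|\hat\mu_J-\mu_J|=o_p(1)$. By (6), the sum $\sum\delta_JQ(\mu_J)\phi_J^2$ has mean $\sum\omega_J\lambda_J\phi_J^2\le1$ and variance $O(B^2)$. Together with (26), these facts show that the third term of (25) is $\sum\omega_J\lambda_J\phi_J^2+o_p(1)$.

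For the last term of (25), put $c_J=b_J(b_J+2r_J)$. Then $|c_J|\lesssim1/m$ and $\sum\lambda_Jc_J^2\lesssim1/n$, so $\sum c_J\varepsilon_J=o_p(1)$. Also,

$$|\hat\varepsilon_J-\varepsilon_J|\lesssim\sqrt{\lambda_J}\,|\sqrt{z_J}-\sqrt{\lambda_J}|+(\sqrt{z_J}-\sqrt{\lambda_J})^2+\lambda_J|h|,$$

which gives $\sum|c_J||\hat\varepsilon_J-\varepsilon_J|=O_p(\sqrt{d/n}+d/m+m^{-1/2})$. Finally, $|\hat\varepsilon_J|\lesssim\delta_J+z_J$, so (26), (27) and (18) give

$$\sum_J|\hat\varepsilon_Jb_J(\hat r_J-r_J)|=o_p(1)+O_p(B\sqrt d+B\sqrt{nd/m})=o_p(1).$$

Thus $w^T\hat Gw=\|(b,r)\|^2+o_p(1)=1+o_p(1)$. ∎

## D Proof of Theorem 2

**The model.** Let $k=\lfloor n/(6\bar m)\rfloor$ and $\varrho=k/\bar m\asymp n/\bar m^2$. Then

$$k\to\infty,\qquad\varrho\gtrsim n^{-1/2},\qquad n\varrho=o(\bar m).$$

Take $\tau=2$, and let $\Lambda_0(t)=t\log2$ on $[0,1]$. Divide $(1,2]$ into $k$ equal blocks $(a_j,a_{j+1}]$ with midpoints $\bar a_j$. The hazard is zero on the first half of each block. On the second half it is constant, with integral $1/\bar m$.

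Monitored subjects have $x=0$ and $\tau_i=2$. There are three groups of inspected subjects, each of size asymptotic to $n/3$.

- Group I has $x=1$ and one visit, at time $1$.
- Group II has $x=0$ and one visit, at time $1$.
- Group III has $x=0$. For each $j$, it contains $\bar m$ subjects with visits $a_j,a_{j+1}$ and $\bar m$ subjects with visits $\bar a_j,a_{j+1}$.

Assumptions A1 and A2 are clear. Groups I and II contribute at least $cn\{(b+r_J)^2+r_J^2\}\ge cnb^2/2$ to (7), where $J=(0,1]$. This gives A3.

All statements below hold with probability tending to one. The parameter $\beta$ appears only in Group I. Hence $\hat\Lambda$ maximizes the likelihood of the subjects with $x=0$, and

$$\hat\beta=\log\hat\mu-\log\vartheta,\qquad\vartheta=\hat\Lambda(1),$$

where $e^{-\hat\mu}$ is the surviving fraction of Group I. Put $\zeta=\vartheta-\log2$ and $Z=\hat\Lambda(1,2]$.

Let $\mathcal K$ be the collection of first cells $(0,V_J]$ in Groups II and III, and now put $A(t)=\sum_{J\in\mathcal K,J\ni t}\kappa_J$. Call the second cells of Group III *short*. Let $H_j$ count the events in block $j$ that are observed exactly or in a short cell.

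**Step 1: preliminary rates.** On $(0,1]$ the KKT conditions give $\{S-A(1)\}d\hat\Lambda=dN$. Hence $\vartheta-\tilde\Lambda(1)=A(1)\int_0^1d\hat\Lambda/S$. It follows that $A(1)$ has the sign of $\vartheta-\tilde\Lambda(1)$, and

$$|A(1)|\le m|\vartheta-\tilde\Lambda(1)|/\vartheta. \tag{28}$$

The product $-\zeta A(1)$ is positive only when $\vartheta$ lies between $\log2$ and $\tilde\Lambda(1)=\log2+O_p(m^{-1/2})$. It is therefore bounded above by $O_p(1)$.

The derivative of the likelihood vanishes in the direction equal to $(\zeta/\vartheta)\hat\Lambda$ on $(0,1]$ and to $\hat\Lambda$ on $(1,2]$. We bound its three parts.

- Monitoring on $(0,1]$ contributes $-\zeta A(1)$.
- Monitoring on $(1,2]$ and the short cells contribute at most $\sum H_j-\bar mZ/4$. Indeed, for every $j$, at least $\bar m/4$ subjects with visits $a_j,a_{j+1}$ survive the block. Also, $\sum H_j=O_p(k)$.
- The cells in $\mathcal K$ contribute

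$$\sum_{\mathcal K}(2\delta_J-1)(z_J-\log2)+\sum_{\mathcal K}\delta_J\Big(\frac1{e^{z_J}-1}-1\Big)(z_J-\log2).$$

The first of these two sums is at most $R(|\zeta|+Z)$, where $R=\sup_t|\sum_{J\in\mathcal K,J\ni t}(2\delta_J-1)|$. Kolmogorov's inequality gives $R=O_p(n\varrho)$. Every term of the second sum is nonpositive, and Group II contributes at most $-cn\min(\zeta^2,|\zeta|)$. Therefore

$$cn\min(\zeta^2,|\zeta|)+\bar mZ/4\le R(|\zeta|+Z)+O_p(k).$$

Since $R=o_p(\bar m)$ and $R^2/n=o_p(k)$, we obtain

$$Z=O_p(\varrho),\qquad\zeta=O_p(\bar m^{-1/2}),\qquad\sup|A|\le R+Cn(|\zeta|+Z)=o_p(\bar m). \tag{29}$$

**Step 2: bias within the blocks.** Put $\Gamma(t)=S(t)+\sum_{\text{short }J\ni t}y_J-A(t)$. By (29) and Hoeffding's inequality, uniformly over the blocks, $\Gamma$ equals $(m+\bar m)/2+o_p(\bar m)$ on first halves and $(m+2\bar m)/2+o_p(\bar m)$ on second halves.

Let $\theta'_j$ and $\theta''_j$ be the masses that $\hat\Lambda$ assigns to the two halves of block $j$. Sum the KKT equalities over the block, weighted by the masses. Since $q(z_J)=1+o_p(1)$ uniformly over short cells,

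$$(m+\bar m)\theta'_j+(m+2\bar m)\theta''_j=\{2+o_p(1)\}H_j, \tag{30}$$

uniformly in $j$.

Let $\Omega_j$ be the event that $H_j\ge1$ and that all $H_j$ events belong to subjects with visits $a_j,a_{j+1}$. Every $\bar a_j$ is a grid point in (2), because some subject with first visit $\bar a_j$ has an earlier event. On $\Omega_j$, the derivative (4) at any grid point in the second half of the block is strictly smaller than at $\bar a_j$, because $\Gamma$ is larger there. It is therefore negative, and $\theta''_j=0$. By (30), $\theta'_j\ge\{1+o_p(1)\}/\bar m$ on $\Omega_j$. Rearranging (30) now gives, for all $j$,

$$\theta'_j+\theta''_j\ge\{1+o_p(1)\}\Big(\frac{2H_j}{m+2\bar m}+\frac{1_{\Omega_j}}{3\bar m}\Big).$$

Uniformly in $j$,

$$\frac{2EH_j}{m+2\bar m}=\frac{1+o(1)}{\bar m},\qquad P(\Omega_j)\ge(1-e^{-1/2})e^{-1}-o(1)>\frac18 .$$

The families $(H_j)$ and $(1_{\Omega_j})$ each have bounded variances and nonpositive covariances, since different blocks share only the multinomial counts of the monitored sample.

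Put $D'_J=(\hat\Lambda-\Lambda_0)(1,V_J]$. Block $j$ lies entirely before the first visits of $2\bar m(k-j)$ subjects, and first halves of blocks have no true mass. Chebyshev's inequality thus yields

$$\sum_{\mathcal K}D'_J\ge\sum_j2\bar m(k-j)\Big(\theta'_j+\theta''_j-\frac1{\bar m}\Big)\ge k^2\Big\{\frac1{24}-o_p(1)\Big\}\ge cn\varrho. \tag{31}$$

**Step 3: transfer to $\hat\beta$.** Let $U_n=\sum_{\mathcal K}\varepsilon_J/\lambda_J$. This is a sum of independent, bounded, centred terms with variances tending to one. For $J\in\mathcal K$ we have $z_J-\lambda_J=\zeta+D'_J$, and $\max|D'_J|=O_p(\varrho)$.

The derivative of $1/(e^z-1)$ at $\log2$ is $-2$. Among subjects with a common first visit, the fraction with $\delta_J=1$ is $1/2+o_p(1)$, uniformly. So the mean value theorem gives

$$A(1)=U_n-\{1+o_p(1)\}|\mathcal K|\zeta-\sum_{\mathcal K}D'_J+o_p(n\varrho).$$

By (28), $A(1)=O_p(m|\zeta|+\sqrt m)$, and $m=o(n)$. Hence $\zeta=O_p(\varrho)$, and (31) gives $\zeta\le U_n/|\mathcal K|-c\varrho$. Using $\log(1+y)\le y$, we conclude that

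$$\hat\beta\ge G_n+c\varrho,\qquad G_n=\log\frac{\hat\mu}{\log2}-\frac{U_n}{|\mathcal K|\log2}.$$

The two terms of $\sqrt n\,G_n$ are independent, and each has a centred nondegenerate normal limit. Part 1 follows because $\sqrt n\varrho$ is bounded away from zero. If $\bar m=o(n^{3/4})$, then $\sqrt n\varrho\to\infty$, and so $\sqrt n\hat\beta\to\infty$ in probability.

**Step 4: the intervals.** In logarithmic coordinates every subject's term is concave. The terms of Groups I and II depend only on $(\beta,\log\Lambda(1))$. Their negative Hessian has smallest eigenvalue at least $cn$ on a fixed neighbourhood of $(0,\log\log2)$.

The gradient of $l$ vanishes on the face defined by the active constraints, so (5) is unchanged by passing to logarithmic coordinates on that face. Hence $\hat\sigma^2\lesssim1/n$. The same curvature bound, together with concavity and the KKT conditions, gives $P(\hat\beta)-P(0)\ge cn\min(\hat\beta^2,1)$. When $\bar m=o(n^{3/4})$, both intervals therefore exclude $\beta_0=0$ with probability tending to one. ∎
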